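# Learning Directed Differential Graphs of Dense Autoregressive Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two $p$-dimensional stationary Gaussian time series whose autoregressive models have the same innovation covariance and differ only in the outgoing coefficients of $k$ unknown nodes. The common part of the models may be completely dense. Existing direct methods estimate the undirected graph of the difference of the two inverse power spectral densities. We ask whether the changed directed coefficients themselves can be learned when the sample size $n$ is far below $p$. We give a polynomial-time estimator of the earliest change made by each node, which for first-order models is the entire change. Its entrywise error is of order $\sqrt{\ln(np)/n}+k\ln(np)/n$. We prove a matching minimax lower bound when $n$ is at most polynomial in $p$ and $k\le p^\varsigma$ with $\varsigma<1/2$. Both restrictions are needed: at least order $\sqrt p$ samples are required to learn a node's change at a second lag, or to learn a first-lag change when two innovation variances may also differ. Order $\sqrt p$ samples are also required for the undirected differential graph, even if only one coefficient changes. In this model, the directed differential graph is therefore much easier to learn than the undirected one.

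## I. Introduction

The conditional independence graph of a stationary Gaussian time series $x(t)\in\mathbb R^p$ is the support of its inverse power spectral density (PSD) $S_x^{-1}(f)$ [2]. Given a second series $y(t)$, the differential graph studied by Tugnait [1] is the support of
$$\Delta(f)=S_y^{-1}(f)-S_x^{-1}(f).$$
Estimating $\Delta(f)$ directly has the advantage that only the difference has to be sparse.

In the autoregressive experiments of [1], $y$ is obtained from $x$ by changing some autoregressive coefficients while keeping the noise law fixed. The graph of $\Delta(f)$ does not list these coefficients. It need not be sparse either. If the influence of node $j$ on node $i$ changes, then $j$ is typically joined to every other parent of $i$, so in a dense network one changed coefficient creates $p-1$ edges.

This paper asks whether the changed coefficients can be estimated directly, with no sparsity assumption on the dynamics that the two series share. The difficulty is that any regression fitted from $n\ll p$ samples leaves out part of the relevant past and is biased. A change of dynamics also changes the covariance of the regressors, so the biases in the two records need not agree.

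### A. Related Work

Direct estimation of a difference of precision matrices is treated in [3], [4]. Frequency-domain versions for time series appear in [1], [5], [6]. If $\Delta(f)$ has $s_\Delta$ nonzero entries, then [1, Theorem 1] requires $n\gtrsim s_\Delta^2\ln p$, and [5, Theorem 1] gives a Frobenius error of order $s_\Delta n^{-1/3}$. In our model $s_\Delta$ can be of order $kp$. Differences of causal graphs are estimated from i.i.d. data in [7], starting from an undirected difference graph. Fitting each autoregression separately by the lasso requires each model to be sparse [8].

Sparse differences between dense regression vectors have been studied when the total sample size exceeds the dimension [9], and when the regressors have the same covariance in both samples [10]. Neither condition holds here. We know of no earlier method that recovers a sparse change in a dense autoregression from a number of samples polylogarithmic in $p$.

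Several of our tools are borrowed.

- Fitting on one sample and applying the lasso to the residuals in another is the transfer learning scheme of [11], [12]. There the first fit is consistent, while here it cannot be.
- Our first step is a potential-based form of Blackwell approachability [13], [14]. Exponential potentials and online-to-batch conversion are used to enforce many moment conditions in [15]. The exponential lag weights follow [16].
- Lemma 1 is related to the separation principle of stochastic control [17].
- The lasso argument follows [18], the bias correction adapts [19], and the lower bounds adapt the sparse mixtures of [20], [21].

### B. Our Contributions

We show that the residual of *any* linear predictor of $x$ is reproduced in $y$ by correcting the predictor on only $k$ nodes, and that the earliest coefficients of this correction equal the true change. The correction can be estimated whenever the residual is nearly uncorrelated with the past of each single node. We construct such a predictor in one pass over the data, with remaining correlations of order $\sqrt{\ln(np)/n}$ and with no sparsity assumption.

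This gives the error bound and graph recovery result of Theorems 1 and 2. Theorem 3 shows that the rate is optimal. Theorem 4 shows that the restrictions to earliest changes and to a common innovation covariance cannot be dropped.

### C. Notation and Outline

We write $[p]=\{1,\dots,p\}$, and $e_i$ for a coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Intervals of times contain integers only.

For a square-summable sequence $b=(b_1,b_2,\dots)$ with $b_h\in\mathbb R^p$, let $b^{(j)}=([b_h]_j)_{h\ge1}$ collect the entries of node $j$. Set
$$\|b\|_{1,2}=\sum_j\|b^{(j)}\|,\qquad \|b\|_{\infty,2}=\max_j\|b^{(j)}\|.$$
The sequence $e_{j\ell}$ has a one at node $j$ and lag $\ell$, and zeros elsewhere. For a matrix power series $F(z)=\sum_{h\ge0}F_hz^h$, set $\|F\|_{[\alpha]}=\sum_he^{\alpha h}\|F_h\|$. This norm is submultiplicative. When applied to a time series, $z$ is the unit delay.

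The model is given in Sec. II and the main identity in Sec. III. The estimator is described in Sec. IV and analyzed in Sec. V. The proofs of the theorems are in the two appendices.

## II. System Model

### A. Model Assumptions

We observe $\{x(t)\}_{t=1}^n$ and $\{y(t)\}_{t=1}^n$ and assume the following.

**(A1)** The two series are independent, zero-mean, stationary and Gaussian. They satisfy $\Phi_x(z)x=w_x$ and $\Phi_y(z)y=w_y$, where
$$\Phi_x(z)=I-\sum_{\ell\ge1}A_{x\ell}z^\ell,\qquad \Phi_y(z)=I-\sum_{\ell\ge1}A_{y\ell}z^\ell,$$
and both $w_x(t)$ and $w_y(t)$ are i.i.d. $\mathcal N(0,\Sigma)$.

**(A2)** For known $\alpha\in(0,1]$ and $\kappa\ge5$, the power series $\Phi_x,\Phi_y,\Phi_x^{-1},\Phi_y^{-1}$ have $\|\cdot\|_{[\alpha]}\le\kappa$, and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

**(A3)** Let $D_\ell=A_{y\ell}-A_{x\ell}$. The series $D(z)=\sum_\ell D_\ell z^\ell=\Phi_x(z)-\Phi_y(z)$ has at most $k$ nonzero columns, where $k\ge1$.

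Assumption (A2) concerns only stability and conditioning. For example, it holds with constants independent of $p$ for first-order models with $\|A_{x1}\|,\|A_{y1}\|\le0.9$ and $\Sigma=I$.

### B. Problem Formulation

Call $j$ a *source* if column $j$ of $D(z)$ is nonzero. Let $\ell_j$ be the smallest $\ell$ with $D_\ell e_j\ne0$, and put $\ell_j=\infty$ if $j$ is not a source. The *leading directed differential graph* has the edge set
$$\mathcal E=\{j\to i:\ \ell_j<\infty,\ [D_{\ell_j}]_{ij}\ne0\}.$$
If each source changes at a single lag, as in every first-order model, then $\mathcal E$ contains all changed influences.

We fix a largest lag $L$ to be examined. From now on, $c$ and $C$ denote positive constants that depend only on $(\alpha,\kappa,L)$ and may change from line to line.

The quantity estimated in [1] is, at $z=e^{-\iota2\pi f}$ with $\iota=\sqrt{-1}$,
$$\Delta(f)=D^H\Sigma^{-1}D-D^H\Sigma^{-1}\Phi_x-\Phi_x^H\Sigma^{-1}D. \tag{1}$$
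Thus every edge of the undirected differential graph meets a source, but a source may be adjacent to every node.

## III. Transporting a Predictor Between the Records

Let $X(t)=(x(t-1),x(t-2),\dots)$, and let $\Gamma_x$ be its covariance operator. A *task* is a pair $(a_0,a)$ of one of two kinds:

- the row task $i$ has $a_0=e_i$ and $a=0$;
- the column task $(j,\ell)$, with $\ell\le L$, has $a_0=0$ and $a=e_{j\ell}$.

We call a task *admissible* if it is a row task, or a column task with $\ell\le\ell_j$. For a given task, the residual and the score of a sequence $b$ are
$$r_x(t;b)=a_0^\top x(t)-b^\top X(t),\qquad g_x(b)=a+\mathbb E[X(t)r_x(t;b)]=g_x(0)-\Gamma_xb.$$
Define $Y(t),\Gamma_y,r_y,g_y$ in the same way. The equation $g_x(b)=0$ is solved by the $i$th autoregression for a row task, and by a column of $\Gamma_x^{-1}$ for a column task. We will not estimate either solution.

**Lemma 1.** Fix an admissible task and a square-summable $b$. Realize $x$ and $y$ with the same innovations. There is a sequence $d=d(b)$, supported on the sources, such that

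1. $r_y(t;b+d)=r_x(t;b)$;
2. $e_{j\ell}^\top d=a_0^\top D_\ell e_j$ for all $j$ and all $\ell\le\ell_j$;
3. for every square-summable $\delta$,
$$|\delta^\top g_y(b+d)|\le\big(\|\delta\|_{1,2}+2\kappa^2\sqrt k\,\|\delta\|\big)\,\|g_x(b)\|_{\infty,2}. \tag{2}$$

*Proof.* Put $F=\Phi_x^{-1}D$ and $G=\Phi_y^{-1}D$. Both have $\|\cdot\|_{[\alpha]}\le2\kappa^2$. The relation $\Phi_xx=\Phi_yy$ gives
$$x=y-F(z)y,\qquad y=x+G(z)x.$$
Both inverses have constant term $I$. Hence $F_\ell e_j=G_\ell e_j=D_\ell e_j$ for $\ell\le\ell_j$, and these vectors vanish for $\ell<\ell_j$. Define $d$ by
$$\sum_{h\ge1}d_h^\top z^h=\Big(a_0^\top-\sum_{h\ge1}b_h^\top z^h\Big)F(z). \tag{3}$$
Then $d$ is supported on the sources, and substituting $x=y-Fy$ into $r_x$ gives part 1. In column $j$ of (3), the terms involving $b$ begin at lag $\ell_j+1$. This gives part 2.

Next, $Y(t)=(I+\mathcal G)X(t)$, where $[\mathcal Gv]_h=\sum_{\ell\ge1}G_\ell v_{h+\ell}$. Admissibility implies $\mathcal Ga=0$. By part 1,
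$$g_y(b+d)=a+(I+\mathcal G)(g_x(b)-a)=g_x(b)+\mathcal Gg_x(b).$$
The operator $\mathcal G$ has norm at most $2\kappa^2$ and involves only the source entries of its argument. Thus $\|\mathcal Gg_x(b)\|\le2\kappa^2\sqrt k\|g_x(b)\|_{\infty,2}$, which gives (2). ∎

The common innovations are only a device for computing expectations. The observed records remain independent. Note also that $d$ generally has infinitely many nonzero lags, even for first-order models. For this reason the estimator uses a growing number of lags.

## IV. The Estimator

Put $\Lambda=\ln(np)$ and
$$\epsilon=\frac{\alpha}{2L\kappa^6},\quad m=\Big\lceil\frac{20\Lambda}{\epsilon}\Big\rceil,\quad \lambda_0=\sqrt{\frac mn},\quad B_1=4\kappa^6,\quad B_2=2\kappa^2(1+B_1).$$
The step size is $\eta=c_\eta m/\sqrt n$ and the penalty is $\lambda=C_\lambda\lambda_0$. The constants $c_\eta$ and $C_\lambda$ are chosen in Appendix A.

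Let $W$ multiply lag $h$ of a sequence by $e^{\epsilon h}$. Let $P$ set all lags beyond $m$ to zero, and let $\mathbb V$ be its range. For $b\in\mathbb V$ and a time interval $I$, the empirical score is
$$\hat g_x(b;I)=a+\frac1{|I|}\sum_{t\in I}PX(t)\,r_x(t;b),$$
and likewise for $y$. With $K=\lfloor n/(6m)\rfloor$, we use the intervals
$$I_s=(3sm-2m,\ 3sm-m]\ \ (s\in[K]),\qquad I'=(m,\ n/2-m],\qquad I''=(n/2+m,\ n].$$
Steps A and B are run for each of the $p(L+1)$ tasks.

### A. Balancing on the First Record

Start from $\theta[0]=0\in\mathbb V$. For $s=1,\dots,K$, write $\theta=\theta[s-1]$ and compute
$$u^{(j)}=e^{\|\theta^{(j)}\|^2/2}\,\theta^{(j)},\qquad b[s]=B_1\frac{W^{-2}u}{\|W^{-1}u\|},\qquad \theta[s]=\theta+\eta\,\hat g_x(b[s];I_s), \tag{4}$$
with $b[s]=0$ if $u=0$. The output is $\bar b=K^{-1}\sum_sb[s]$.

### B. Sparse Correction on the Second Record

Let $\hat\Gamma=|I'|^{-1}\sum_{t\in I'}PY(t)(PY(t))^\top$ and
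$$\mathcal C=\{d\in\mathbb V:\ \|Wd\|\le B_2,\ \lambda_0\|Wd\|_{1,2}\le B_2\}.$$
Solve the constrained group lasso problem
$$\hat d\in\arg\min_{d\in\mathcal C}\Big\{\tfrac12d^\top\hat\Gamma d-d^\top\hat g_y(\bar b;I')+\lambda\|d\|_{1,2}\Big\}. \tag{5}$$

### C. Bias Correction

Let $\bar b,\hat d,r_x,r_y$ belong to the row task $i$. Let $\bar b',\hat d',r_x',r_y'$ belong to the column task $(j,\ell)$. Set
$$[\hat D_\ell]_{ij}=e_{j\ell}^\top\hat d+\frac1{|I''|}\sum_{t\in I''}\Big[r_x(t;\bar b)\,r'_x(t;\bar b')-r_y(t;\bar b+\hat d)\,r'_y(t;\bar b'+\hat d')\Big]. \tag{6}$$

Each task requires $O(npm)$ operations for (4) and one convex program in $pm$ variables. The procedure does not use $k$ or the lags $\ell_j$.

## V. Theoretical Analysis

Theorems 1 and 2 are proved in Appendix A.

**Theorem 1.** There are constants $c_\eta,C_\lambda,C_0$, depending only on $(\alpha,\kappa,L)$, for which the following holds. Assume (A1)–(A3) and
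$$n\ge C_0\max\{k\Lambda,\ \Lambda^4\}. \tag{7}$$
Then with probability at least $1-1/(np)$, for all $i,j\in[p]$ and all $\ell\le\min\{\ell_j,L\}$,
$$\big|[\hat D_\ell]_{ij}-[D_\ell]_{ij}\big|\le\sigma_n:=C_0\Big(\sqrt{\frac\Lambda n}+\frac{k\Lambda}n\Big). \tag{8}$$

Since $\ell_j\ge1$, the bound always covers the whole matrix $D_1$.

For graph recovery, fix $\nu>0$. Let $\hat\ell_j$ be the first $\ell\le L$ with $\max_i|[\hat D_\ell]_{ij}|>\nu/2$, or $\infty$ if there is none. Define
$$\hat{\mathcal E}=\{j\to i:\ \hat\ell_j<\infty,\ |[\hat D_{\hat\ell_j}]_{ij}|>\nu/2\}.$$

**Theorem 2.** Assume the conditions of Theorem 1. Suppose that $\ell_j\le L$ for every source, and that $|[D_{\ell_j}]_{ij}|\ge\nu>2\sigma_n$ for every edge of $\mathcal E$. Then with probability at least $1-1/(np)$, we have $\hat{\mathcal E}=\mathcal E$ and $\hat\ell_j=\ell_j$ for all $j$.

The next two results are proved in Appendix B.

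**Theorem 3.** Fix $\varsigma\in(0,1/2)$. There is $c_\varsigma>0$ such that, for all sufficiently large $p$, all $n$, and $1\le k\le p^\varsigma$,
$$\inf_{\tilde D}\ \sup\ \mathbb P\bigg(\max_{i,j}|[\tilde D-D_1]_{ij}|\ge c_\varsigma\min\Big\{1,\ \sqrt{\frac{\ln p}n}+\frac{k\ln p}n\Big\}\bigg)\ge\frac13 .$$
The infimum is over all estimators, and the supremum is over first-order pairs satisfying (A1)–(A3).

*Remark 1. Sample Complexity.* Let $k\le p^\varsigma$, and consider sample sizes between order $\ln^4p$ and a fixed power of $p$. By Theorems 1 and 3, a small entrywise accuracy $\nu$ for $D_1$ is attainable if and only if
$$n\gtrsim\frac{\ln p}{\nu^2}+\frac{k\ln p}{\nu}.$$
The models used for Theorem 3 have at most $k$ nonzero autoregressive coefficients each. Allowing dense common dynamics therefore does not worsen the rate. □

**Theorem 4.** Let $p\to\infty$ and $n=o(\sqrt p)$. In each of the following problems, the smallest attainable sum of the two worst-case testing error probabilities tends to one. Assumptions (A1)–(A3) hold with $k=1$, except as stated in part 3.

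1. *Undirected graph.* The models are first order and $D_1=\frac14e_2e_3^\top$ is known. Test $[\Delta(f)]_{13}\equiv0$ against $[\Delta(f)]_{13}\equiv\frac1{56}$. The same conclusion holds for testing $[A_{x1}]_{21}=0$ against $[A_{x1}]_{21}=\frac1{15}$.
2. *A second lag.* The models have order at most two and $D_1=\frac14e_1e_3^\top$ is known. Test $D_2=0$ against $D_2=\frac1{60}e_2e_3^\top$.
3. *Unequal innovation covariances.* The models are first order, and their innovation covariances may differ in two diagonal entries. Test $D_1=0$ against $D_1=\frac1{30}e_2e_1^\top$.

*Remark 2.* Part 1 concerns one specified edge of constant strength. So the difficulty of the undirected graph is not caused merely by its many weak edges. By (1), its entries involve the common coefficients, which cannot be learned at these sample sizes. □

## VI. Conclusion

The earliest change made by each source in a dense Gaussian autoregression can be learned in polynomial time at the minimax rate. This holds at sample sizes for which neither autoregression, nor the undirected differential graph, can be learned.

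The results are theoretical. Our tuning constants are conservative, and we report no experiments. We have not determined whether the term $\Lambda^4$ in (7) can be removed, nor the optimal rate for $k\ge\sqrt p$. We do not claim that $\sqrt p$ samples suffice for the problems in Theorem 4.

## Appendix A. Technical Lemmas and Proofs of Theorems 1 and 2

Put $\varrho=k\lambda_0^2$. By taking $C_0$ large in (7), we may assume that $n\ge m^4$ and that $\varrho$ is below any required constant. Then $Km$, $|I'|$ and $|I''|$ are all of order $n$. We call a probability *negligible* if it is at most $C(np)^{-5}$.

Let $R_x(h)=\mathbb E[x(t+h)x(t)^\top]$. By (A2) and the representation $x=\Phi_x^{-1}w_x$,
$$\kappa^{-3}I\preceq S_x(f)\preceq\kappa^3I,\qquad \sum_{h\in\mathbb Z}e^{\alpha|h|}\|R_x(h)\|\le\kappa^3. \tag{9}$$
The same eigenvalue bounds hold for $\Gamma_x$ and for the covariance of any finite set of samples. All of this also holds for $y$.

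*Reduction to independent stretches.* Each interval used by the estimator, together with its $m$ preceding times, forms a stretch of data. Distinct stretches in the same record are more than $m$ apart.

Let $T$ be the covariance matrix of all samples used. Let $T_0$ be obtained from $T$ by setting the covariances between distinct stretches to zero. By (9), $\|T-T_0\|\le\kappa^3e^{-\alpha m}$ and $T_0\succeq\kappa^{-3}I$. Since $v-\ln(1+v)\le v^2$ for $|v|\le1/2$, the Kullback–Leibler divergence between the two Gaussian laws is at most $np\kappa^{12}e^{-2\alpha m}$. Their total variation distance is negligible by Pinsker's inequality. We therefore treat the stretches as independent.

**Lemma 2.** Let $\xi(t)$ and $\chi(t)$ be zero-mean, jointly Gaussian, stationary scalar series. Suppose that the variance of $\xi$ and the PSD of $\chi$ are at most $C$, and that the PSD of $\xi$ is at most $C\mu$ with $\mu\ge1$. For an interval $I$ of $N$ points, put $Z=\sum_{t\in I}(\xi(t)\chi(t)-\mathbb E[\xi(t)\chi(t)])$. Then $\operatorname{Var}Z\le CN$ and
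$$\mathbb Ee^{\tau Z}\le e^{CN\tau^2}\qquad\text{for }|\tau|\le c/\sqrt\mu. \tag{10}$$
Every random variable satisfying (10) obeys
$$\mathbb P\big(|Z|>C(\sqrt{Nq}+\sqrt\mu\,q)\big)\le2e^{-q}\qquad(q>0). \tag{11}$$

*Proof.* Write the two sample vectors as $U\gamma$ and $V\gamma$, with $\gamma$ standard Gaussian. Then $\|U\|^2\le C\mu$, $\|U\|_F^2\le CN$ and $\|V\|^2\le C$. The symmetric part of $U^\top V$ thus has operator norm at most $C\sqrt\mu$ and squared Frobenius norm at most $CN$. Diagonalize it and use $\mathbb Ee^{v(\gamma_1^2-1)}\le e^{2v^2}$ for $|v|\le1/4$. This gives (10) and the variance bound. Chernoff's inequality gives (11). ∎

Fix $b\in\mathbb V$ with $\|Wb\|\le C$. Then $\sum_h\|b_h\|\le C$, so $\chi(t)=r_x(t;b)$ has PSD at most $C$. For a unit vector $v\in\mathbb R^m$, the series $\xi(t)=\sum_{h\le m}v_hx_j(t-h)$ satisfies the conditions of Lemma 2 with $\mu=m$. Hence
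$$\operatorname{Var}\big(v^\top\hat g_x(b;I)^{(j)}\big)\le C/|I|. \tag{12}$$
Apply (11) with $q=3m$ to all $j$ and to a $\frac12$-net of the unit sphere with at most $5^m$ points. With probability at least $1-2pe^{-m}$,
$$\|\hat g_x(b;I)-Pg_x(b)\|_{\infty,2}\le C\Big(\sqrt{m/|I|}+m^{3/2}/|I|\Big). \tag{13}$$
The same bounds hold for $y$.

**Lemma 3.** If $\|Wb\|\le B_1$, then $\|Wg_x(b)\|\le C$. Moreover, in every round of (4),
$$u^\top g_x(b[s])\le-\|W^{-1}u\|. \tag{14}$$

*Proof.* For a row task, (9) gives $\|Wg_x(0)\|\le\kappa^3$. For a column task, $\|Wg_x(0)\|\le e^{\epsilon L}\le\kappa^3$. By convexity, $e^{\epsilon|h|}-1\le(\epsilon/\alpha)e^{\alpha|h|}$. Summing over the block diagonals of $\Gamma_x$ gives
$$\|W\Gamma_xW^{-1}-\Gamma_x\|\le\sum_h(e^{\epsilon|h|}-1)\|R_x(h)\|\le\frac1{2\kappa^3}.$$
The first claim follows from $Wg_x(b)=Wg_x(0)-(W\Gamma_xW^{-1})Wb$. For the second claim, we may assume $v=W^{-1}u\ne0$. Then
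$$u^\top g_x(b[s])=v^\top Wg_x(0)-B_1\frac{v^\top W\Gamma_xW^{-1}v}{\|v\|}\le\Big(\kappa^3-\frac{B_1}{2\kappa^3}\Big)\|v\|\le-\|v\|.\qquad∎$$

**Lemma 4.** If $c_\eta$ is a sufficiently small constant, then for each task, except with negligible probability,
$$\|g_x(\bar b)\|_{\infty,2}\le C\lambda_0. \tag{15}$$

*Proof.* Write $\hat g_s=\hat g_x(b[s];I_s)$ and $g_s=Pg_x(b[s])$. Define the potential
$$\Psi_s=\sum_j\exp\big(\|\theta[s]^{(j)}\|^2/2\big).$$
Given the earlier rounds, $b[s]$ is fixed and $\hat g_s$ has mean $g_s$. By (13) and Lemma 3, the event $\mathcal A_s=\{\|\hat g_s\|_{\infty,2}\le C\sqrt m\}$ fails with conditional probability at most $2pe^{-m}$. Let $\mathcal B_s$ be the event that $\mathcal A_{s'}$ holds and $\Psi_{s'}\le e^m$ for all $1\le s'\le s$. Note that $\Psi_0=p\le e^m$.

Condition on a history in $\mathcal B_{s-1}$. Write $\theta=\theta[s-1]$ and $\psi_j=\exp(\|\theta^{(j)}\|^2/2)$, so that $\|\theta^{(j)}\|\le\sqrt{2m}$. Then
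$$\Psi_s=\sum_j\psi_je^{U_j+V_j},\qquad U_j=\eta\,\theta^{(j)\top}\hat g_s^{(j)},\qquad V_j=\tfrac12\eta^2\|\hat g_s^{(j)}\|^2.$$
Since $n\ge m^4$, we have $\eta m\le c_\eta$. For small $c_\eta$, it follows that $|U_j|+V_j\le1$ on $\mathcal A_s$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ now gives
$$e^{U_j+V_j}\mathbf 1_{\mathcal A_s}\le1+U_j+2U_j^2+3V_j.$$
This also holds off $\mathcal A_s$, because the right side is positive. By (12) and Lemma 3, the conditional moments satisfy
$$\mathbb EV_j\le C\eta^2,\qquad \mathbb EU_j^2\le\eta^2\big(\theta^{(j)\top}g_s^{(j)}\big)^2+C\eta^2.$$
Since $u^{(j)}=\psi_j\theta^{(j)}$, we obtain
$$\mathbb E[\Psi_s\mathbf 1_{\mathcal A_s}]\le(1+C\eta^2)\Psi_{s-1}+\eta\,u^\top g_s+2\eta^2\sum_j\psi_j\big(\theta^{(j)\top}g_s^{(j)}\big)^2. \tag{16}$$
The last sum is at most
$$C\sqrt m\sum_j|u^{(j)\top}g_s^{(j)}|\le C\sqrt m\,\|W^{-1}u\|\,\|Wg_s\|\le C\sqrt m\,\|W^{-1}u\|.$$
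By (14), the last two terms of (16) have a nonpositive sum when $c_\eta$ is small. The constants $C$ used so far do not depend on $c_\eta$.

We have $K\eta^2\le c_\eta^2m/6$. Iterating (16) therefore gives, for small $c_\eta$,
$$\mathbb E[\Psi_s\mathbf 1_{\mathcal B_{s-1}\cap\mathcal A_s}]\le p\,e^{CK\eta^2}\le p\,e^{m/2}.$$
By Markov's inequality, $\mathbb P(\mathcal B_{s-1}\setminus\mathcal B_s)\le3pe^{-m/2}$. Thus $\mathcal B_K$ fails with negligible probability. Fix $c_\eta$. On $\mathcal B_K$,
$$\Big\|\frac1K\sum_s\hat g_s\Big\|_{\infty,2}=\frac{\|\theta[K]\|_{\infty,2}}{K\eta}\le\frac{\sqrt{2m}}{K\eta}\le C\lambda_0. \tag{17}$$

For a unit vector $v$, successive conditioning shows that $\sum_sm\,v^\top(\hat g_s-g_s)^{(j)}$ satisfies (10) with $N=Km$ and $\mu=m$. The net argument used for (13) gives
$$\Big\|\frac1K\sum_s(\hat g_s-g_s)\Big\|_{\infty,2}\le C\lambda_0,$$
except with negligible probability. Since $g_x$ is affine, $K^{-1}\sum_sg_s=Pg_x(\bar b)$. Together with (17), this bounds the first $m$ lags of $g_x(\bar b)$.

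Finally, $\|W\bar b\|\le B_1$. By Lemma 3, the remaining lags have norm at most $Ce^{-\epsilon m}\le C\lambda_0$. ∎

**Lemma 5.** For $v\in\mathbb R^p$, put $\|v\|_*=\|v\|+\|v\|_1/\sqrt k$. Except with negligible probability, every $\delta\in\mathbb V$ satisfies
$$|\delta^\top(\hat\Gamma-\Gamma_y)\delta|\le C\sqrt\varrho\,\Big(\sum_{h\le m}\|\delta_h\|_*\Big)^2. \tag{18}$$

*Proof.* For each support of size $k$, take a $\frac14$-net of its unit sphere. These nets have at most $(9p)^k$ points in total. For net points $v,v'$ and lags $h,h'\le m$, apply (11) to $v^\top y(t-h)$ and $v'^\top y(t-h')$, with $\mu=1$ and $q=2km$. There are at most $m^2(9p)^{2k}\le e^{km}$ choices. Hence, except with negligible probability,
$$|v^\top[\hat\Gamma-\Gamma_y]_{hh'}v'|\le C\sqrt\varrho\,\|v\|\|v'\|$$
for all $k$-sparse $v,v'$ and all $h,h'\le m$.

Now sort the entries of an arbitrary $v$ by magnitude and cut them into consecutive groups of size $k$. This writes $v$ as a sum of $k$-sparse vectors whose norms total at most $\|v\|_*$. Bilinearity gives (18). ∎

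**Lemma 6.** Let $C_\lambda$ be a sufficiently large constant. For each admissible task, with $d=d(\bar b)$ as in Lemma 1, except with negligible probability,
$$\|\hat d-d\|\le C\sqrt k\,\lambda_0,\qquad \|\hat d-d\|_{1,2}\le Ck\lambda_0. \tag{19}$$

*Proof.* Condition on the $x$ record and assume (15). By (3) and Young's convolution inequality, $\|Wd\|\le2\kappa^2(1+B_1)=B_2$. Since $d$ involves at most $k$ nodes and $\sqrt k\lambda_0\le1$, we have $Pd\in\mathcal C$. Also,
$$\|d-Pd\|\le C/n,\qquad \|d-Pd\|_{1,2}\le C\sqrt k/n. \tag{20}$$

Put $\delta=\hat d-Pd$. Combining (2), (15), (20), and (13) for the $y$ record gives
$$|\delta^\top\hat g_y(\bar b+Pd;I')|\le C\lambda_0\big(\|\delta\|_{1,2}+\sqrt k\|\delta\|\big)\le\frac\lambda2\big(\|\delta\|_{1,2}+\sqrt k\|\delta\|\big),$$
where the last inequality fixes $C_\lambda$. Compare the objective (5) at $\hat d$ and at $Pd$, and use
$$\|Pd\|_{1,2}-\|\hat d\|_{1,2}\le2\sqrt k\|\delta\|-\|\delta\|_{1,2}.$$
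The result is
$$\delta^\top\hat\Gamma\delta+\lambda\|\delta\|_{1,2}\le5\lambda\sqrt k\,\|\delta\|. \tag{21}$$
In particular, $\|\delta\|_{1,2}\le5\sqrt k\|\delta\|$.

Let $m'=\lceil\epsilon^{-1}\ln(1/\varrho)\rceil$. By the Cauchy–Schwarz inequality,
$$\sum_{h\le m'}\|\delta_h\|_*\le\sqrt{m'}\big(\|\delta\|+\|\delta\|_{1,2}/\sqrt k\big)\le6\sqrt{m'}\|\delta\|.$$
Since $\hat d$ and $Pd$ lie in $\mathcal C$, we also have $\|\delta_h\|_*\le4B_2e^{-\epsilon h}/\sqrt\varrho$. Therefore $\sum_{h>m'}\|\delta_h\|_*\le C\sqrt\varrho$. Now (9), (18) and (21) give
$$\kappa^{-3}\|\delta\|^2\le C\sqrt\varrho\,\|\delta\|+C\sqrt\varrho\,\big(m'\|\delta\|^2+\varrho\big).$$
As $\varrho\to0$, we have $\sqrt\varrho\,m'\to0$. For small $\varrho$, the term containing $m'$ can thus be absorbed on the left, which yields $\|\delta\|\le C\sqrt\varrho$. Together with (20) and (21), this proves (19). ∎

*Proof of Theorem 1.* Condition on the stretches used in (4) and (5). Assume that (15) and (19) hold for all admissible tasks. Fix $i,j$ and $\ell\le\min\{\ell_j,L\}$, so that both tasks in (6) are admissible. As before, primes mark the column task. Put $\delta=\hat d-d$ and $\delta'=\hat d'-d'$.

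The conditional mean of each product in (6) depends on the law of one series only. We may therefore compute it with common innovations. By part 1 of Lemma 1,
$$r_y(t;\bar b+\hat d)=r_x(t;\bar b)-\delta^\top Y(t),\qquad r'_y(t;\bar b'+\hat d')=r'_x(t;\bar b')-\delta'^\top Y(t).$$
The conditional mean of the average in (6) is consequently
$$\delta^\top\big(g_y'(\bar b'+d')-e_{j\ell}\big)+\delta'^\top g_y(\bar b+d)-\delta^\top\Gamma_y\delta'.$$
By part 2 of Lemma 1, $e_{j\ell}^\top\hat d=[D_\ell]_{ij}+e_{j\ell}^\top\delta$. The terms $e_{j\ell}^\top\delta$ cancel, so the conditional bias of $[\hat D_\ell]_{ij}$ is
$$\delta^\top g_y'(\bar b'+d')+\delta'^\top g_y(\bar b+d)-\delta^\top\Gamma_y\delta'.$$
By (2), (9), (15) and (19), each of these terms has magnitude at most $Ck\lambda_0^2$.

All four coefficient sequences in (6) have weighted norm $\|W\cdot\|\le B_1+B_2$, so the four residual series have bounded PSDs. Apply (11) with $\mu=1$ and $q=m$. Except with negligible probability, the average in (6) is within $C\lambda_0$ of its conditional mean.

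We have used at most $Cp^2$ exceptional events, each of negligible probability. Their total probability is at most $1/(np)$ when $C_0$ is large. Since $\lambda_0^2\le C\Lambda/n$, the bound (8) follows. ∎

*Proof of Theorem 2.* Work on the event (8). At lags $\ell<\ell_j$, every estimate in column $j$ has magnitude at most $\sigma_n<\nu/2$. At lag $\ell_j$, the estimates of zero entries obey the same bound. The estimates of nonzero entries have magnitude at least $\nu-\sigma_n>\nu/2$. ∎

## Appendix B. Proofs of Theorems 3 and 4

Put $p'=p-3$ and let $0<\tau\le1/4$. Let $u\in\mathbb R^{p'}$ have $r$ entries equal to $r^{-1/2}$ and all others zero.

Let $(\zeta_1(t),\zeta_2(t),v(t))\in\mathbb R^{2+p'}$ be i.i.d. zero-mean Gaussian vectors. Their covariance is the identity, except that
$$\mathbb E[\zeta_1v]=\tau u,\qquad \mathbb E[\zeta_2v]=-\tau u.$$
With an independent standard white Gaussian series $\omega$, define
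$$x(t)=\big(\zeta_1(t),\ \zeta_2(t-1),\ \omega(t),\ v(t)\big).$$
Regressing $\zeta_2$ on $(\zeta_1,v)$ shows that $x$ is a first-order autoregression. Its only nonzero row is given by
$$x_2(t)=\frac{\tau^2}{1-\tau^2}\,x_1(t-1)-\frac\tau{1-\tau^2}\,u^\top v(t-1)+w_2(t). \tag{22}$$
The innovation $w_2$ has variance $1-\tau^2/(1-\tau^2)$ and is independent of the other innovations. Also, $\|A_{x1}\|\le0.28$.

Let $x'$ be an independent copy of $x$ with the same $u$. Write $\mathbb P_1$ for the joint law of the two copies when the support of $u$ is uniformly random. Write $\mathbb P_0$ for the law with $\tau=0$, under which $x$ and $x'$ are standard white noise.

**Lemma 7.** For the vectors $(\zeta_1,\zeta_2,v)$ at times $0,\dots,n$ in both copies,
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\exp\Big\{\frac{r^2}{p'}\big(e^{16n\tau^2/r}-1\big)\Big\}. \tag{23}$$

*Proof.* Write the covariance of one vector as $I+M_u$. By Gaussian integration, the inner product under $\mathbb P_0$ of the one-sample likelihood ratios for $u$ and $\tilde u$ is
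$$\det(I-M_uM_{\tilde u})^{-1/2}=(1-2\tau^2u^\top\tilde u)^{-1}\le e^{4\tau^2H/r},$$
where $H$ is the number of common support points. There are $2n+2\le4n$ vectors, so $1+\chi^2\le\mathbb Ee^{16n\tau^2H/r}$.

For independent uniform supports, $H$ is hypergeometric. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [22, Theorem 4]. Hence $\mathbb Ee^{qH}\le(1+(e^q-1)r/p')^r$, which gives (23). ∎

In the mixture constructions below, $y$ is obtained from $x'$ by a rule that is the same under $\mathbb P_0$ and $\mathbb P_1$. The observations are then functions of the vectors in Lemma 7 and of independent white noises. Thus (23) also bounds the divergence between the laws of the observations.

Every model below has $\Phi=I-N(z)$ with $N^3=0$ and $\|N\|_{[1]}\le3/2$. Hence $\|\Phi\|_{[\alpha]}$ and $\|\Phi^{-1}\|_{[\alpha]}$ are less than 5. All innovation covariances have eigenvalues in $[3/4,9/4]$. Therefore (A2) holds.

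*Proof of Theorem 3.* For the first term, let $x$ be standard white noise. Consider the $p-1$ models
$$A_{y1}=\beta e_1e_j^\top\quad(j=2,\dots,p),\qquad \Sigma=I,\qquad \beta^2=\min\{1/16,\ \ln p/n\}.$$
If $y_2(0),\dots,y_p(0)$ are also revealed, each model has Kullback–Leibler divergence $n\beta^2/2$ from white noise. By Fano's inequality, every estimator of $j$ has worst-case error probability at least
$$1-\frac{n\beta^2/2+\ln2}{\ln(p-1)}\ge\frac13$$
for large $p$. An entrywise error below $\beta/2$ would determine $j$. This proves the bound of order $\min\{1,\sqrt{\ln p/n}\}$, which suffices when $k=1$.

For $k\ge2$, take
$$r=k-1,\qquad \tau^2=\min\Big\{\frac1{16},\ \frac{(1-2\varsigma)\,r\ln p}{32n}\Big\}.$$
Let $y$ be $x'$ with the sign of its second coordinate reversed. Under $\mathbb P_0$, we have $D_1=0$. In each component of $\mathbb P_1$, the innovation covariances agree and $A_{y1}=-A_{x1}$. By (22), $D_1$ then has $r+1=k$ nonzero columns and $|[D_1]_{21}|\ge2\tau^2$.

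The exponent in (23) is at most $2p^{-(1-2\varsigma)/2}$, so the total variation distance between the two laws tends to zero. For large $p$, every estimator therefore has error at least $\tau^2$ with probability at least $1/3$ under one of these models. Taking the larger of the two lower bounds proves the theorem. ∎

*Proof of Theorem 4.* Take $\tau=1/4$ and $r=\lfloor\sqrt{p'}\rfloor$. The exponent in (23) is at most $e^{n/r}-1$, which tends to zero. It therefore suffices, in each part, to make $\mathbb P_0$ satisfy one hypothesis and every component of $\mathbb P_1$ satisfy the other.

In (22), the coefficient of $x_1(t-1)$ is now $1/15$, and $\operatorname{Var}w_2=14/15$. Coordinates of $y$ that are not specified below equal those of $x'$.

*Part 1.* Set
$$y_2(t)=x_2'(t)+\tfrac14x_3'(t-1).$$
Under both laws, $D(z)=\frac14e_2e_3^\top z$. By (1),
$$[\Delta(f)]_{13}=\frac{[A_{x1}]_{21}}{4\operatorname{Var}w_2}.$$
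Under $\mathbb P_0$, both $[A_{x1}]_{21}$ and $[\Delta(f)]_{13}$ vanish. Under $\mathbb P_1$, they equal $1/15$ and $1/56$, respectively.

*Part 2.* Set
$$y_1(t)=x_1'(t)+\tfrac14x_3'(t-1),\qquad y_2(t)=x_2'(t)+\tfrac1{60}x_3'(t-2).$$
Under both laws, $D_1=\frac14e_1e_3^\top$. Under $\mathbb P_0$, we have $D_2=\frac1{60}e_2e_3^\top$. Under $\mathbb P_1$, the identity
$$\tfrac1{15}x_1'(t-1)+\tfrac1{60}x_3'(t-2)=\tfrac1{15}y_1(t-1)$$
shows that $y$ satisfies (22) with unchanged coefficients. Hence $D_2=0$.

*Part 3.* Let $\tilde\omega$ be an unobserved, independent, standard white Gaussian series. Set
$$y_1(t)=x_1'(t)+\tilde\omega(t),\qquad y_2(t)=x_2'(t)+\tfrac1{15}\tilde\omega(t-1).$$
Under $\mathbb P_1$, the series $y$ again satisfies (22). Thus $D_1=0$, and only the first innovation variance changes, from 1 to 2.

Under $\mathbb P_0$, the pairs $(y_1(t-1),y_2(t))$ are i.i.d. and independent of the other coordinates. Their first entry has variance 2, and the covariance of the two entries is $1/15$. Hence $D_1=\frac1{30}e_2e_1^\top$, and only the first two innovation variances change, to $2$ and $1+1/450$. ∎

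## References

[1] J. K. Tugnait, "Learning conditional independence differential graphs from time-dependent data," arXiv:2512.06960, 2025.

[2] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[3] S. D. Zhao, T. T. Cai and H. Li, "Direct estimation of differential networks," *Biometrika*, vol. 101, 2014.

[4] H. Yuan, R. Xi, C. Chen and M. Deng, "Differential network analysis via lasso penalized D-trace loss," *Biometrika*, vol. 104, 2017.

[5] M. Hellstern, B. Kim, Z. Harchaoui and A. Shojaie, "Spectral differential network analysis for high-dimensional time series," arXiv:2412.07905, 2024.

[6] M. Hellstern, B. Kim and A. Shojaie, "Assumption-lean inference for spectral differential network analysis of high-dimensional time series," arXiv:2609.13609, 2026.

[7] Y. Wang, C. Squires, A. Belyaeva and C. Uhler, "Direct estimation of differences in causal graphs," in *Proc. NeurIPS*, 2018.

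[8] S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *Ann. Statist.*, vol. 43, 2015.

[9] F. Gao and T. Wang, "Two-sample testing of high-dimensional linear regression coefficients via complementary sketching," *Ann. Statist.*, vol. 50, 2022.

[10] H. Cho, T. Kley and H. Li, "Detection and inference of changes in high-dimensional linear regression with nonsparse structures," *J. Roy. Statist. Soc. B*, 2025.

[11] H. Bastani, "Predicting with proxies: Transfer learning in high dimension," *Management Science*, vol. 67, 2021.

[12] S. Li, T. T. Cai and H. Li, "Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality," *J. Roy. Statist. Soc. B*, vol. 84, 2022.

[13] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

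[15] V. Gupta, C. Jung, G. Noarov, M. M. Pai and A. Roth, "Online multivalid learning: Means, moments, and prediction intervals," in *Proc. ITCS*, 2022.

[16] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

[17] W. M. Wonham, "On the separation theorem of stochastic control," *SIAM J. Control*, vol. 6, 1968.

[18] S. N. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu, "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers," *Statist. Sci.*, vol. 27, 2012.

[19] C.-H. Zhang and S. S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. Roy. Statist. Soc. B*, vol. 76, 2014.

[20] Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou, "Asymptotic normality and optimalities in estimation of large Gaussian graphical models," *Ann. Statist.*, vol. 43, 2015.

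[21] T. T. Cai and Z. Guo, "Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity," *Ann. Statist.*, vol. 45, 2017.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
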